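\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newcommand{\REAL}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\nonaffine}{\textsc{Non-Affine-Sensitivity}}
\newcommand{\affine}{\textsc{Affine-Sensitivity}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\title{\LARGE\bf Tight Sensitivity Bounds From the Area of a Triangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coreset for $k$-PCA is a small reweighted sample of a point set that nearly preserves its sum of squared distances to each affine $k$-subspace. Such a sample can be drawn according to the sensitivities of the points. Maalouf, Statman and Feldman (2019) proved that these sensitivities can be computed to any additive precision, by appending a large coordinate to every point and running an iterative algorithm for non-affine subspaces.

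We give a short, self-contained proof of their theorem, with the same parameters and a smaller error bound. Computing the area of one triangle in two ways shows that the new coordinate rescales the distances from all the points to a given subspace by almost the same factor. This factor cancels in the sensitivity, so the original analysis of near and far subspaces is not needed.
\end{abstract}

\section{Introduction}
\paragraph{Motivation.}
Given a finite set $P\subseteq\REAL^d$ with weights $w:P\to[0,\infty)$, the $k$-PCA problem asks for an affine $k$-subspace $S$ that minimizes the cost
\[
\sum_{q\in P}w(q)\,\dist^2(q,S).
\]
In the $k$-SVD problem $S$ must be \emph{non-affine}, that is, it must contain the origin. When $P$ is large, one would like to solve both problems on a summary of it.

\subsection{Coresets}
An \emph{$\eps$-coreset} is a reweighted subset of $P$ whose cost is within a factor of $1\pm\eps$ of the cost of $P$, simultaneously for all $S$. Since the guarantee covers every query, the coreset remains valid if constraints on $S$ are imposed later.

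\subsection{Coreset constructions}
\paragraph{Sensitivity sampling.}
The \emph{sensitivity} $s(p)$ of a point $p$ is the supremum, over the queries $S$, of the fraction of the cost that is due to $p$~\cite{LS10}. Sampling in proportion to upper bounds on the sensitivities gives a coreset with high probability, and the required sample size grows with the sum of the bounds~\cite{BFL16}. It therefore pays to know $s(p)$ accurately.

\paragraph{Sensitivity bounds.}
For non-affine hyperplanes, $s(p)$ is the classical leverage score. Varadarajan and Xiao~\cite{VX12} gave upper bounds for every $k$, and Tremblay, Barthelm\'e and Amblard~\cite{TBA19} gave a formula for affine $0$-subspaces. The main theorem of Maalouf, Statman and Feldman~\cite[Theorem~5.1]{MSF19} handles affine subspaces of every dimension: for $\eps\in(0,1/12]$, their algorithm returns $\tilde s$ with $s(p)\le\tilde s\le s(p)+161\eps$. It lifts each point $q$ to $q'=(q\mid r)\in\REAL^{d+1}$ for a large $r$, and approximates the sensitivity of $p'$ for non-affine $(k+1)$-subspaces.

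Theirs is the only proof of this theorem that we know of. Most of it~\cite[Section~4]{MSF19} shows that lifting nearly preserves sensitivity, by splitting the queries according to their distance from the origin. For near queries, angle estimates show that distances barely change. For far queries this is false, so both fractions are instead compared with $w(p)/\sum_q w(q)$, using an approximate triangle inequality and further angle estimates. The non-affine queries are then split in a matching way, and the errors are combined.

\subsection{Our contribution}
The point of this paper is that distances need not be preserved. It suffices that, for each query, they are all multiplied by nearly the same number, and this holds wherever the query lies. We obtain:
\begin{enumerate}[(i)]
\item a reduction from affine to non-affine subspaces that rests on a single area identity, with no threshold, angles or approximate triangle inequality; see Lemmas~\ref{lem:triangle} and~\ref{lem:reduction}. Like the original, it applies to any power $z\ge1$ of the distance. Its relative error is $\eps^2$ instead of $16(2^z+1)\eps$.
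\item a complete proof of the main theorem of~\cite{MSF19}, for all $\eps\in(0,1)$ and with $82\eps$ in place of $161\eps$; see Theorem~\ref{thm:main}. It uses only textbook linear algebra.
\end{enumerate}

Both algorithms below, including the idea of lifting to a large height, are from~\cite{MSF19}. Section~\ref{sec:linear} contains known arguments, written out so that nothing is left to a citation. Its loop is Dinkelbach's method~\cite{Din67}, and its convergence estimate is the standard one for that method~\cite{Sch76}, which~\cite{MSF19} quotes from Zhang, Liao and Ng~\cite{ZLN10}. That lifted affine subspaces are dense among the non-affine ones is classical; see~\cite[Theorem~5.1]{LWY18}. Lifting to height $1$ has also been used to bound sensitivities from above; see~\cite[Section~6.2]{CW22}. What we add is the uniform comparison of distances in Section~\ref{sec:reduction}.

\section{Preliminaries}
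\paragraph{Notations.}
A \emph{weighted set} $(P,w)$ consists of a finite nonempty set $P\subseteq\REAL^d$ and a function $w:P\to[0,\infty)$. A (non-affine) \emph{$k$-subspace} is a linear subspace of dimension $k$, and its translates are the \emph{affine $k$-subspaces}. Throughout, $k\in\{0,\dots,d-1\}$. We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_F$ for the Frobenius norm, and $D_z(q,S)=\dist^z(q,S)$. The eigenvalues of a symmetric $d\times d$ matrix $M$ are $\lambda_1(M)\ge\dots\ge\lambda_d(M)$. A \emph{thin SVD} of a matrix of rank $\rho$ is a factorization $U\Sigma V^T$ in which $U$ and $V$ have $\rho$ orthonormal columns and $\Sigma$ is diagonal with positive diagonal entries.

\begin{definition}[Sensitivity]\label{def:sens}
Let $(P,w)$ be a weighted set and $z>0$. The \emph{share} of $p\in P$ at a query $S$ is
\[
\frac{w(p)D_z(p,S)}{\sum_{q\in P}w(q)D_z(q,S)}\in[0,1],
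\]
taken to be $0$ if the denominator vanishes. The \emph{sensitivity} of $p$ for a family of queries is the supremum of its shares over the family. Outside Section~\ref{sec:reduction} we take $z=2$.
\end{definition}

\begin{theorem}[Ky Fan~\cite{Fan49}]\label{thm:fan}
If $M\in\REAL^{d\times d}$ is symmetric and $X\in\REAL^{d\times\ell}$ satisfies $X^TX=I$, then
\[
\sum_{i=d-\ell+1}^{d}\lambda_i(M)\le\Tr(X^TMX)\le\sum_{i=1}^{\ell}\lambda_i(M).
\]
The upper bound is attained when the columns of $X$ are eigenvectors for $\lambda_1(M),\dots,\lambda_\ell(M)$.
\end{theorem}
Indeed, for an orthonormal eigenbasis $v_1,\dots,v_d$ the trace is $\sum_i\lambda_i(M)\norm{X^Tv_i}^2$, and the coefficients $\norm{X^Tv_i}^2$ lie in $[0,1]$ and sum to $\ell$.

\section{Sensitivity of Non-affine $k$-subspaces}\label{sec:linear}
Let $\bP$ be the matrix with rows $\sqrt{w(q)}\,q^T$ for $q\in P$, and let $\bp$ be the row of $p$. Put $\ell=d-k$ and $\mathcal{O}=\{X\in\REAL^{d\times\ell}\mid X^TX=I\}$. If the columns of $X\in\mathcal{O}$ span the orthogonal complement of a $k$-subspace $S$, then $\dist(q,S)=\norm{q^TX}$. So the sensitivity of $p$ for $k$-subspaces is
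\begin{equation}\label{eq:ratio}
s(p)=\sup_{X\in\mathcal{O}}\frac{a(X)}{b(X)},\qquad\text{where } a(X)=\norm{\bp X}^2\text{ and } b(X)=\norm{\bP X}_F^2 .
\end{equation}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{$\nonaffine(P,w,p,k,\eps)$, from~\cite{MSF19}; see Lemma~\ref{lem:linear}}\label{alg:linear}
\KwIn{A weighted set $(P,w)$ in $\REAL^d$, $p\in P$, $k\in\{0,\dots,d-1\}$ and $\eps\in(0,1)$.}
\KwOut{An upper bound on~\eqref{eq:ratio} that exceeds it by at most $\eps$.}
\If{$k=d-1$ \textup{or} $\rank(\bP)\le k$}{
  \Return $\norm{u}^2$, where $\bP=U\Sigma V^T$ is a thin SVD and $u$ is the row of $p$ in $U$\;
}
$\gamma:=\sum_{i=k+1}^{d}\lambda_i(\bP^T\bP)\big/\sum_{i=1}^{\ell}\lambda_i(\bP^T\bP)$\;
$s_{new}:=a(X)/b(X)$ for an arbitrary $X\in\mathcal{O}$\;
\Repeat{$(1-\gamma)(s_{new}-s_{old})<\gamma\eps$}{
  $s_{old}:=s_{new}$\;
  $G:=\bp^T\bp-s_{old}\,\bP^T\bP$\;
  $X:=$ a matrix in $\mathcal{O}$ whose columns are eigenvectors for $\lambda_1(G),\dots,\lambda_\ell(G)$\;
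  $s_{new}:=a(X)/b(X)$\;
}
\Return $s_{new}+\eps$\;
\end{algorithm}

Algorithm~\ref{alg:linear} makes three small repairs to the pseudocode printed in~\cite{MSF19}. It includes the update of $s_{old}$, which is omitted there but assumed in the proof. Its stopping test is multiplied by $1-\gamma$, so that it makes sense for $\gamma=1$. Finally, it sends inputs with $\rank(\bP)\le k$ to the first branch, since on these the original loop divides by zero or never stops. Whenever the original algorithm, with the intended update, returns a value, the two algorithms agree.

\begin{lemma}\label{lem:linear}
Let $s(p)$ be as in~\eqref{eq:ratio}. Algorithm~\ref{alg:linear} halts, and its output $s'$ satisfies:
\begin{enumerate}[(i)]
\item $s'=s(p)$, if $k=d-1$ or $\rank(\bP)\le k$;
\item $s(p)\le s'\le s(p)+\eps$, otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Proof of Claim (i).} For every $X\in\mathcal{O}$, the Cauchy--Schwarz inequality gives
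\[
a(X)=\norm{u\Sigma V^TX}^2\le\norm{u}^2\norm{\Sigma V^TX}_F^2=\norm{u}^2\,b(X).
\]
Hence $s(p)\le\norm{u}^2$, and we may assume $u\ne0$. Let the first column of $X$ be the unit vector along $V\Sigma^{-1}u^T$, which is orthogonal to $\ker\bP$. As $\rank(\bP)\le k+1$, we can choose the other $\ell-1$ orthonormal columns in $\ker\bP$. Then $\Sigma V^TX$ is a nonzero multiple of $[u^T,0,\dots,0]$, so $a(X)/b(X)=\norm{u}^2$.

\textbf{Proof of Claim (ii).} Now $\lambda_{k+1}(\bP^T\bP)>0$, so $\gamma\in(0,1]$, and Theorem~\ref{thm:fan} gives $b(Y)\ge\gamma\,b(X)>0$ for all $X,Y\in\mathcal{O}$. By compactness, some $X^*$ attains~\eqref{eq:ratio}. At the end of an iteration, $X$ maximizes $\Tr(X^TGX)=a(X)-s_{old}\,b(X)$ over $\mathcal{O}$, again by Theorem~\ref{thm:fan}. Comparing $X$ with $X^*$ and using $s_{old}\le s(p)$, we get
\[
(s_{new}-s_{old})\,b(X)\ \ge\ (s(p)-s_{old})\,b(X^*)\ \ge\ \gamma\,(s(p)-s_{old})\,b(X).
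\]
Dividing by $b(X)$ and subtracting $\gamma(s_{new}-s_{old})$ yields
\begin{equation}\label{eq:progress}
(1-\gamma)(s_{new}-s_{old})\ \ge\ \gamma\,(s(p)-s_{new})\ \ge\ 0 .
\end{equation}
Every iteration that fails the stopping test raises $s_{new}\in[0,1]$ by at least $\gamma\eps$, so the loop ends. When it does, \eqref{eq:progress} gives $0\le s(p)-s_{new}<\eps$, which proves the claim for $s'=s_{new}+\eps$.
\end{proof}

\section{Reduction from Affine to Non-Affine Subspace}\label{sec:reduction}
Fix $r>0$. The \emph{lift} of a point $x\in\REAL^d$ is $x'=(x\mid r)\in\REAL^{d+1}$. The lift of an affine $k$-subspace $S$ of $\REAL^d$ is the $(k+1)$-subspace $S'=\mathrm{span}\{x'\mid x\in S\}$. For a weighted set $(P,w)$ we put $P'=\{q'\mid q\in P\}$, $w(q')=w(q)$ and $R=\max_{q\in P}\norm{q}$.

\begin{lemma}\label{lem:triangle}
Let $S$ be an affine $k$-subspace of $\REAL^d$, and let $c$ be its closest point to the origin. For every $q\in\REAL^d$,
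\[
r\cdot\dist(q,S)\ \le\ \norm{c'}\cdot\dist(q',S')\ \le\ \norm{q'}\cdot\dist(q,S).
\]
\end{lemma}

\begin{proof}
Write $S=c+L$, where $L$ is a $k$-subspace orthogonal to $c$, and let $x$ be the projection of $q$ onto $L^\perp$. The lift $S'$ is the sum of $L\times\{0\}$ and the line $\REAL c'$. Since $L\times\{0\}$ contains $q'-x'$ and is orthogonal to both $x'$ and $c'$,
\[
\dist(q,S)=\norm{x'-c'}\qquad\text{and}\qquad\dist(q',S')=\dist(x',\REAL c').
\]
If $x=c$, both distances are zero. Otherwise they are a side and an altitude of the triangle with vertices $0,c',x'$. Let $h$ be the distance from $0$ to the line through $c'$ and $x'$. Computing twice the area of the triangle from the base $[0,c']$ and from the base $[c',x']$ gives
\[
\norm{c'}\cdot\dist(q',S')=h\cdot\dist(q,S).
\]
The line through $c'$ and $x'$ lies in $\REAL^d\times\{r\}$ and contains $x'$, so $r\le h\le\norm{x'}\le\norm{q'}$.
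\end{proof}

The factor $\norm{c'}$ may be arbitrarily large, but it does not depend on $q$.

\begin{lemma}\label{lem:reduction}
Let $z>0$ and $\kappa=(1+R^2/r^2)^{z/2}$. Let $s(p)$ be the sensitivity of $p$ in $(P,w)$ for affine $k$-subspaces of $\REAL^d$, and let $s(p')$ be the sensitivity of $p'$ in $(P',w)$ for $(k+1)$-subspaces of $\REAL^{d+1}$. Then $s(p')/\kappa\le s(p)\le\kappa\,s(p')$. In particular,
\[
|s(p)-s(p')|\le(\kappa-1)\,s(p').
\]
\end{lemma}

\begin{proof}
Let $S$ and $c$ be as in Lemma~\ref{lem:triangle}. Every $q\in P$ has $\norm{q'}^2\le r^2+R^2$, so that lemma gives
\[
D_z(q,S)\ \le\ (\norm{c'}/r)^z\,D_z(q',S')\ \le\ \kappa\,D_z(q,S).
\]
The weighted sums over $q\in P$ obey the same inequalities, and in particular they vanish together. The factor $(\norm{c'}/r)^z$ cancels in the quotient, so the share of $p$ at $S$ and the share of $p'$ at $S'$ are within a factor of $\kappa$ of each other.

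It remains to see that $s(p')$ is already the supremum over the lifts $S'$. A $(k+1)$-subspace $T$ that is not contained in $\REAL^d\times\{0\}$ is spanned by its intersection with $\REAL^d\times\{r\}$, and so is a lift. If $T\subseteq\REAL^d\times\{0\}$, take a basis of $T$ and change the last coordinate of one of its vectors to $\delta\neq0$. The new basis spans a lift $T_\delta$, and $\dist(q',T_\delta)\to\dist(q',T)$ as $\delta\to0$, because the projection $B(B^TB)^{-1}B^T$ is continuous in the basis $B$. Hence every nonzero share at $T$ is a limit of shares at lifts.
\end{proof}

For $z\ge1$ and $\eps\in(0,1)$, the height used in~\cite{MSF19} is $r=1+(zR/\eps)^z/\eps^2$. Since $1+y^z\ge y$ for all $y\ge0$, it satisfies $r\ge zR/\eps$, and so
\begin{equation}\label{eq:kappa}
\kappa\le(1+\eps^2/z^2)^{z/2}\le e^{\eps^2/2}\le1+\eps^2 .
\end{equation}
Thus Lemma~\ref{lem:reduction} contains the general reduction~\cite[Lemma~4.2]{MSF19}, with $\eps^2$ in place of $16(2^z+1)\eps$.

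\section{Sensitivity of Affine $k$-subspaces}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{$\affine(P,w,p,k,\eps)$, from~\cite{MSF19}; see Theorem~\ref{thm:main}}\label{alg:affine}
\KwIn{A weighted set $(P,w)$ in $\REAL^d$, $p\in P$, $k\in\{0,\dots,d-1\}$ and $\eps\in(0,1)$.}
\KwOut{An upper bound $\tilde s$ on the sensitivity of $p$ for affine $k$-subspaces.}
$r:=1+4\max_{q\in P}\norm{q}^2/\eps^4$\;
$P':=\{q'\mid q\in P\}$, where $q':=(q\mid r)$ and $w(q'):=w(q)$\;
$s':=\nonaffine(P',w,p',k+1,\eps)$\;
\Return $\tilde s:=s'+80\eps$\;
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $(P,w)$ be a weighted set in $\REAL^d$, $p\in P$, $k\in\{0,\dots,d-1\}$ and $\eps\in(0,1)$. Let $s(p)$ be the sensitivity of $p$ for the affine $k$-subspaces of $\REAL^d$ under squared distances. Then Algorithm~\ref{alg:affine} halts, and its output satisfies
\[
s(p)\le\tilde s\le s(p)+82\eps .
\]
In particular, $s(p)\le\tilde s\le s(p)+161\eps$, as stated in~\cite[Theorem~5.1]{MSF19}.
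\end{theorem}

\begin{proof}
The algorithm uses the height of~\eqref{eq:kappa} with $z=2$. As $s(p')\le1$, Lemma~\ref{lem:reduction} gives $|s(p)-s(p')|\le\eps^2\le\eps$. Lemma~\ref{lem:linear}, applied to $(k+1)$-subspaces of $\REAL^{d+1}$, shows that the call halts with $s(p')\le s'\le s(p')+\eps$. Therefore $s(p)-\eps\le s'\le s(p)+2\eps$, and adding $80\eps$ finishes the proof.
\end{proof}

\section{Conclusions and open problems}
The theorem of~\cite{MSF19} follows from one comparison for the iteration and one triangle for the reduction. We kept the offset $80\eps$ in order to analyze the original algorithm. The proof shows that $s'+\eps^2$ is already an upper bound on $s(p)$, with error at most $\eps+2\eps^2$. Moreover, by Lemma~\ref{lem:reduction} any positive height $r\ge R/\eps$ gives the same guarantee.

Two questions lie beyond this argument. The reduction holds for every power $z$, but Section~\ref{sec:linear} computes non-affine sensitivities only for $z=2$. Also, when a query is a union of several affine subspaces, as in clustering, each of them has its own factor $\norm{c'}$, and these factors no longer cancel.

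\end{document}
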